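# How quenched connectivity can make an inhibitory population bistable: a limit to annealed mean-field theory for sharp-threshold Poisson neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Population models of random spiking networks often rely on an annealed approximation, in which the connections are redrawn at every spike. We show that this approximation can miss a bistability of the original, quenched network. We consider inhibitory Poisson neurons with a sharp threshold, time constant $\tau$, maximal rate $r_m$ and mean rate $qr_m$, where $q<1/2$. The fixed in-degree $C$ tends to infinity, the connection probability $p$ stays bounded away from one, and the delay scales as $d\simeq\delta\tau\sqrt{(1-p)/C}$. Suppose that $1<\delta<\delta_+(q)$ and that $\tau r_m$ is sufficiently large. Then, over any fixed time interval, a typical quenched network remains asynchronous from one initial state and oscillates with almost maximal amplitude from another. The explicit bound $\delta_+(q)$ always exceeds one and diverges as $q\to0$, and the threshold $\delta=1$ is sharp for the nearly synchronous state. In the annealed network, oscillations can coexist with a linearly stable asynchronous equilibrium over at most a factor $\pi/3$ in the delay. For arbitrary $\tau r_m$, we also determine the direction of the Hopf bifurcation in the stationary self-consistency equations. It is always supercritical for annealed connectivity, but subcritical for quenched connectivity already at $\tau r_m=2$, $q=0.1$.

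## I. Introduction

Populations of neurons can fire asynchronously or take part in collective rhythms. Delayed recurrent inhibition is a standard mechanism for fast rhythms [1]. How such a rhythm sets in matters for its function. If the onset is continuous, the amplitude follows the parameters gradually. If the rhythm coexists with asynchronous firing, the state of the population depends on its history.

Mean-field theories of this transition commonly treat the incoherent part of the recurrent input as white noise [1]. Greven, Ranft and Schwalger [2] used such an annealed approximation to derive a low-dimensional model, called MF2, for random networks of Poisson neurons. They found that connectivity disorder flattens the population transfer function and thereby stabilizes asynchronous firing. Their simulations of the mean-field dynamics showed a supercritical Hopf bifurcation without bistability. They attributed the remaining deviations from the quenched network to temporal correlations, and expected the approximation to improve in dense networks.

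Temporal correlations are retained by dynamical mean-field theory [3–6]. Kadmon, Timcheck and Ganguli [7] used it to locate the linear instability of balanced rate networks with delay. It is also known that periodic input suppresses internally generated fluctuations [8], and that collective oscillations can displace chaos in excitatory–inhibitory rate networks [9]. Coexistence of asynchronous and oscillatory states occurs for quadratic integrate-and-fire neurons, but there it is already present in the white-noise description [10]. Rigorous limit theorems for quenched networks go back to Ref. [11] and now cover general sub-Gaussian couplings [12]. They concern Lipschitz interactions whose mean feedback stays bounded relative to the disorder. To our knowledge, a bistability of fast oscillations that is caused by quenching has not been established.

In this paper we prove such a bistability for the network of Ref. [2] with a sharp threshold, a large in-degree and weak spiking noise. Sparse and dense networks are treated together. The ratio of the largest to the smallest bistable delay can be arbitrarily large, whereas it is at most $\pi/3$ in the annealed network. Describing the annealed network more accurately therefore cannot recover the effect.

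Section II defines the networks. In Sec. III we derive a fast equation for the mean input and a slow equation for its covariance. Section IV states the three theorems and explains the mechanism, and Sec. V discusses their scope. The proofs are in the appendices.

## II. Microscopic models

### A. Quenched network

Each of $N$ neurons receives input from a set $\alpha_i\subset\{1,\dots,N\}$ of $C$ neurons, which we call its row. The rows are independent, uniformly distributed and fixed in time. With $Z_j$ the spike count of neuron $j$ and $w<0$, the input potentials obey

$$\tau\,dh_i=(\mu_0-h_i)\,dt+\frac wC\sum_{j\in\alpha_i}dZ_j(t-d).\tag{1}$$

Neuron $i$ fires with intensity $r_m\mathbf 1\{h_i(t^-)>0\}$. This is the model of Ref. [2] with an infinitely steep hazard function. We define

$$q=\frac{\mu_0}{|w|r_m},\qquad R=\tau r_m,\qquad \varepsilon^2=\frac{N-C}{C(N-1)},\qquad \delta=\frac{d}{\varepsilon\tau},$$

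and measure time in units of $\tau$ from now on. All network limits are taken with

$$C\to\infty,\qquad \limsup C/N<1,\qquad q\in(0,\tfrac12),\ R>0,\ \delta>0\ \text{fixed}.\tag{2}$$

Thus $\varepsilon\to0$, while $N\varepsilon^2$ stays bounded away from zero. For $N=1000$, $C=100$ and $\tau=20$ ms, the value $\delta=1$ corresponds to a delay of 1.9 ms. With $\Phi$ the standard normal distribution function, we abbreviate

$$b=q(1-q),\qquad \theta=-\Phi^{-1}(q),\qquad f=\Phi'(\theta),\qquad \sigma_A^2=\frac q{2R}.$$

An *initial state* consists of numbers $z_j^0\in[0,1]$ that do not depend on the connectivity, have mean $q$, and have an empirical variance tending to some $\sigma_{\rm in}^2\in[0,b]$. There are no spikes before time zero. The potentials are

$$h_i(t)=\mu_0+\frac{wr_m}{C}\sum_{j\in\alpha_i}z_j(t-d),\qquad z_j(t)=e^{-t}z_j^0+\frac1R\int_0^te^{t'-t}dZ_j(t'),\tag{3}$$

where the integral vanishes for $t\le0$. Equal traces $z_j^0=q$ give $\sigma_{\rm in}=0$. Setting a fraction $q$ of the traces to one and the rest to zero, up to one intermediate value, gives $\sigma_{\rm in}^2=b$.

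Let $\rho(t)$ be the population rate divided by $r_m$. We measure its fluctuations on a bounded time interval $I$ by

$$\mathcal V_I=\frac1{|I|}\int_I(\rho(t)-q)^2dt .$$

For a rate with values in $[0,1]$ and mean $q$, the largest possible value is $b$.

### B. Annealed network

The annealed network starts from the same potentials, but each spike reaches each neuron independently with probability $p=C/N$. The synaptic efficacy and the delay are unchanged. This is the network from which MF2 is derived [2].

## III. Derivation of the population dynamics

### A. Coherent and incoherent input

We follow the input that *any* row $\alpha$ would receive from the actual spikes. With $\bar z$ the mean trace, put

$$y=\frac{q-\bar z}{\varepsilon},\qquad g(t,\alpha)=-\frac1{C\varepsilon}\sum_{j\in\alpha}\big(z_j(t)-\bar z(t)\big),$$

$$s(t,\alpha)=\mathbf 1\{y(t-d)+g(t-d,\alpha)>0\},$$

where left limits are understood in the last expression. Neuron $i$ has intensity $Rs(t,\alpha_i)$, so that $\rho=N^{-1}\sum_is(t,\alpha_i)$.

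Let $\nu$ be the law of a row, and let $\langle\cdot\rangle$ denote the average over $\alpha\sim\nu$ with the spike trains held fixed. Then $\langle g\rangle=0$. We write

$$Q(t,t')=\langle g(t)g(t')\rangle,\qquad \sigma^2(t)=Q(t,t).$$

By the choice of $\varepsilon$, $Q(t,t')$ is exactly the empirical covariance of $z_j(t)$ and $z_j(t')$.

The actual rows have generated the spikes and are not independent of them. Nevertheless, they behave collectively like fresh rows.

**Lemma 1.** *Let $\psi(\alpha)\in[-1,1]$ depend in any measurable way on the spikes up to time $t$, and let $c_j\in[-1,1]$ be constants. For every $N$,*

$$\mathbb E\Big[\frac1N\sum_jc_j\big(\psi(\alpha_j)-\langle\psi\rangle\big)\Big]^2\le\frac{e^{Rt}}N.\tag{4}$$

The bound is independent of the coupling strength and requires no continuity of $\psi$. This allows us to follow a diverging number of oscillation cycles. The proof (Appendix A) conditions the disorder on the history, an idea familiar from Gaussian models [13], and uses that a neuron reveals at most one bit about its row at each opportunity to fire.

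### B. Fast and slow dynamics

Introduce the fast time $u=t/\varepsilon$, and set

$$Y(u)=y(\varepsilon u),\qquad v(t,\alpha)=\int_0^te^{t'-t}s(t',\alpha)\,dt' .$$

**Proposition 2.** *Fix $T$. In the limit (2), the quenched network satisfies*

$$Y(u_2)-Y(u_1)=\int_{u_1}^{u_2}\big[q-\langle s(\varepsilon u)\rangle\big]du+o(1),\qquad |u_2-u_1|\le1,\tag{5}$$

$$Q(t,t')=\sigma_{\rm in}^2e^{-t-t'}+\operatorname{cov}_\nu\big(v(t),v(t')\big)+\sigma_A^2\big(e^{-|t-t'|}-e^{-t-t'}\big)+o(1).\tag{6}$$

*Moreover, for a constant $K$,*

$$\begin{gathered}|y|+\sigma\le K+o(1),\qquad \langle(g(t)-g(t'))^2\rangle\le K|t-t'|+o(1),\\ \int_0^T(\rho-\langle s\rangle)^2dt=o(1),\qquad \int_0^t(\rho-q)\,dt'=o(1).\end{gathered}\tag{7}$$

*The errors tend to zero in probability, uniformly for $t,t',\varepsilon u_1,\varepsilon u_2\in[0,T]$.*

The proof is in Appendix B, where we also show that $g$ is asymptotically Gaussian. Since $\sigma$ is constant on the fast time scale, Eq. (5) becomes

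$$\dot Y(u)=q-\Phi\big(Y(u-\delta)/\sigma\big).\tag{8}$$

The equilibrium $Y=-\theta\sigma$ is linearly stable for $\delta f/\sigma<\pi/2$ and unstable above this value [7,14]. A larger spread $\sigma$ therefore tolerates a longer delay.

Two terms in Eq. (6) sustain the spread. The last one is Poisson noise. The middle one comes from differences between the recent rates of individual neurons, and it is the term that annealing removes.

## IV. Analysis of the population dynamics

### A. Annealed connectivity

**Theorem 1.** *For the annealed network in the limit (2), for every $\delta$ and every initial state,*

$$\sigma^2(t)\to\sigma_A^2+(\sigma_{\rm in}^2-\sigma_A^2)e^{-2t}\tag{9}$$

*in probability. Let $\delta_A=\pi\sigma_A/(2f)$. If $\delta<3\delta_A/\pi$, there is a time $t_0$ such that, from every initial state, $\mathcal V_I\to0$ in probability for each bounded interval $I\subset[t_0,\infty)$. If $\delta>\delta_A$, the equilibrium of Eq. (8) with $\sigma=\sigma_A$ is linearly unstable.*

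The proof is in Appendix C. The spread forgets its initial value and is unaffected by oscillations, in agreement with the variance equation of MF2. Lasting oscillations can thus coexist with a linearly stable equilibrium only for $3\delta_A/\pi\le\delta\le\delta_A$, a range of less than five percent.

### B. Coexistence under quenched connectivity

Define

$$\delta_+(q)=\frac{9}{2\sqrt{2\pi b}\,\big[1+3f^2/(\pi b^2)\big]}.\tag{10}$$

**Theorem 2.** *Consider the quenched network in the limit (2).*

*(a) Let $\delta<\delta_+(q)$. There is $R_0(q,\delta)$ such that, if $R\ge R_0$ and $\sigma_{\rm in}^2=b$, then $\mathcal V_{[0,T]}\to0$ in probability for every $T$.*

*(b) Let $\delta>1$ and $\zeta>0$. There are $R_1$ and $\sigma_2>0$, depending only on $q,\delta,\zeta$, with the following property. If $R\ge R_1$ and $\sigma_{\rm in}\le\sigma_2$, then for every $T$ and every interval $I\subset[0,T]$, with probability tending to one,*

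$$\sup_{t\le T}\sigma(t)\le\zeta,\qquad \mathcal V_I\ge b-\zeta .$$

*(c) Let $\delta<1$. There is $\sigma_1(q,\delta)>0$ such that, for every $R$ and every $\sigma_{\rm in}>0$, there is a $T$ for which $\sup_{t\le T}\sigma(t)>\sigma_1$ with probability tending to one.*

*Finally, $\delta_+(q)>1$ for all $q\in(0,\frac12)$, and $\delta_+(q)\to\infty$ as $q\to0$.*

For $1<\delta<\delta_+(q)$ and large $R$, statements (a) and (b) hold for the same connectivity matrix with probability tending to one. For example, $\delta_+(0.1)\approx1.29$ and $\delta_+(0.01)\approx2.28$. Statements (b) and (c) show that $d=\varepsilon\tau$ is the exact threshold of the nearly synchronous state at weak spiking noise, whatever the mean rate.

The two states sustain themselves in different ways. In the asynchronous state, each neuron responds to its incoherent input through a step function. However small the spread is, the individual rates take the values zero and one. These differences regenerate the spread, which keeps Eq. (8) stable (Appendix D).

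In the oscillatory state, $Y$ is close to a triangular wave with peak-to-peak amplitude $\delta$, and $\rho$ is close to a square wave with period $d/b$. A small offset $g$ changes the fraction of a cycle that a neuron spends above threshold by only $g/\delta$. The rhythm thus replaces the step by a ramp of slope $1/\delta$. For $\delta>1$, rate differences die out and the spread stays too small to stop the rhythm (Appendix E).

### C. Direction of the Hopf bifurcation

Theorem 2 needs large $R$ for coexistence. To examine moderate $R$, we study the time-translation-invariant form of Eqs. (6) and (8).

A *stationary state* consists of a continuous covariance function $Q(t)$ that vanishes at infinity and a constant or periodic solution $Y$ of Eq. (8) with $\sigma^2=Q(0)$, such that

$$Q(t)=\frac12\int_{-\infty}^{\infty}e^{-|t-t'|}\,G_\Psi\big(Q(t')/\sigma^2\big)\,dt'+\sigma_A^2e^{-|t|}.\tag{11}$$

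Here $\Psi(x)$ is the fraction of time during which $Y/\sigma+x>0$, and $G_\Psi(c)=\operatorname{cov}(\Psi(X),\Psi(X'))$ for standard normal variables with correlation $c$. The amplitude $A$ is half the peak-to-peak variation of $Y/\sigma$. Put

$$V=b-(f-q\theta)\big(f+(1-q)\theta\big),\qquad \sigma_Q^2=V+\sqrt{V^2+\sigma_A^4},\qquad \delta_Q=\frac{\pi\sigma_Q}{2f}.$$

**Theorem 3.** *Let $q\in(0,\frac12)$ and $R>0$. For every $\delta$ there is a stationary state with constant $Y$, and it has $\sigma=\sigma_Q$. Oscillatory stationary states exist with $A\to0$ and $\delta\to\delta_Q$. Every such family satisfies*

$$\frac{\delta}{\delta_Q}=1+\ell A^2+o(A^2),\qquad \ell=\frac18+\frac{3\pi-2}{20\pi}\theta^2-\frac{b-V}{4\sqrt{V^2+\sigma_A^4}}.\tag{12}$$

*For annealed connectivity, where $\sigma=\sigma_A$, the same expansion holds around $\delta_A$ without the last term of $\ell$.*

The proof is in Appendix F. The default parameters of Ref. [2] give $q=0.1$ and $R=2$. The annealed values are then $\delta_A\approx1.42$ and $\ell\approx0.32$. The quenched values are $\delta_Q\approx2.26$ and $\ell\approx-0.11$, so the quenched branch is subcritical.

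## V. Conclusions

For sharp-threshold neurons with large in-degree and weak spiking noise, quenched connectivity lets asynchronous firing coexist with full-amplitude oscillations. The window of coexistence spans an arbitrarily large ratio of delays at low mean rates. The annealed network permits a ratio of at most $\pi/3$. This discrepancy is present at every fixed connection probability $0<p<1$, and it cannot be repaired by higher cumulants or a better description of finite-size noise within the annealed model. A theory that captures it must let the spread of the inputs respond to the amplitude of the rhythm.

The results have several limitations. They cover any fixed number of membrane time constants, and hence a diverging number of cycles, but not the infinite-time behavior of a finite network. The bound $\delta_+$ is only a sufficient one, and the thresholds $R_0$ and $R_1$ supplied by the proofs are large. Theorem 3 concerns the stationary equations: it suggests, but does not prove, bistability of the network at $R=2$. Hazard functions of finite steepness are not treated.

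## Appendix A: Proof of Lemma 1

Give neuron $j$ an independent Poisson clock $\Pi_j$ of rate $R$. At a ring at time $t$, the neuron fires exactly when $s(t,\alpha_j)=1$. Let $\mathcal F_t$ be generated by the rings and spikes up to time $t$. For every fixed $\alpha$, the process $s(t,\alpha)$ is $\mathcal F$-predictable.

Let $B_j(t)$ be the set of rows $\alpha$ for which $s(\cdot,\alpha)$ agrees with the observed outcome at every ring of $\Pi_j$ up to time $t$. Given the clocks, induction over the rings shows that a spike history occurs if and only if $\alpha_j\in B_j(t)$ for all $j$. Conditionally on $\mathcal F_t$, the rows are therefore independent, with densities

$$\pi_j(t,\alpha)=\frac{\mathbf 1\{\alpha\in B_j(t)\}}{\nu(B_j(t))}$$

relative to $\nu$. For fixed $\alpha$, each $\pi_j$ is a bounded martingale that starts at one and changes only at rings of $\Pi_j$. These martingales have no common jumps and are thus orthogonal.

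At a ring, $B_j$ splits into at most two parts, each of which is selected with probability proportional to its measure. The expectation of $1/\nu(B_j)$ therefore at most doubles. With $n_j=\Pi_j(t)$, we obtain

$$\mathbb E\big[\langle\pi_j^2\rangle\mid\text{clocks}\big]\le2^{n_j},\qquad \mathbb E\,2^{n_j}=e^{Rt}.\tag{A1}$$

Given $\mathcal F_t$, the average in Eq. (4) has variance at most $1/N$ and mean $\langle\psi\,N^{-1}\sum_jc_j(\pi_j-1)\rangle$. By the Cauchy–Schwarz inequality, orthogonality and Eq. (A1), the second moment of this mean is at most $(e^{Rt}-1)/N$. Adding the two contributions proves the lemma. ∎

We also need a variant for the Poisson part of the traces. For $t_1\le t$, let

$$m_j(t_1,\alpha)=\frac1R\int_0^{t_1}e^{t'-t_1}s(t',\alpha)\,\big(d\Pi_j(t')-R\,dt'\big).$$

Then, for $\psi$ as in Lemma 1,

$$\mathbb E\Big[\frac1N\sum_jm_j(t_1,\alpha_j)\psi(\alpha_j)\Big]^2\le\frac{K(R,t)}N.\tag{A2}$$

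To see this, let $M_j(t'',\alpha)$ be the same integral stopped at $\min(t'',t_1)$. The process $M_j\mathbf 1\{\alpha_j=\alpha\}$ is a martingale in the filtration enlarged by the rows. Its projection on $\mathcal F$ is $\nu(\alpha)\pi_jM_j$. Hence the $\pi_jM_j$ are centered martingales. They are orthogonal, because they have finite variation and no common jumps. Since $|M_j|\le n_j/R+t$, Eq. (A1) gives

$$\mathbb E\langle(\pi_jM_j)^2\rangle\le\mathbb E\big[2^{n_j}(n_j/R+t)^2\big]<\infty .$$

The same decomposition into conditional mean and conditional variance now yields Eq. (A2).

## Appendix B: Proof of Proposition 2

**Moments.** On $[-d,T]$ and for large $N$, we have $z_j\le2+\Pi_j(T)/R$ and

$$|z_j(t)-z_j(t')|\le|t-t'|\big(2+\Pi_j(T)/R\big)+|\Pi_j(t)-\Pi_j(t')|/R .$$

Apply the law of large numbers to the clocks on an arbitrarily fine fixed grid. This bounds $N^{-1}\sum_jz_j^4$ and $\sigma$, and gives the increment estimate in Eq. (7).

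**Fast equation.** Equation (3) implies

$$\varepsilon\,dy=(q-\varepsilon y-\rho)\,dt-d\bar M,\qquad d\bar M=\frac1{RN}\sum_jdZ_j-\rho\,dt.\tag{B1}$$

By Burkholder's inequality, the largest increment of the martingale $\bar M/\varepsilon$ in a window of length $\varepsilon$ has fourth moment $O((N\varepsilon)^{-2})$. The sum over the $O(1/\varepsilon)$ windows is $O(N^{-1/2})$. Moreover, Lemma 1 gives

$$\mathbb E\int_0^{T/\varepsilon}(\rho-\langle s\rangle)^2du\le\frac{Te^{RT}}{N\varepsilon}\to0 .$$

This proves the third estimate in Eq. (7), and it proves Eq. (5) with an additional drift $-\varepsilon Y$.

Chebyshev's inequality gives

$$\big|\langle s(\varepsilon u)\rangle-\mathbf 1\{Y(u-\delta)>0\}\big|\le\frac{\sigma^2(\varepsilon u-d)}{Y(u-\delta)^2}.\tag{B2}$$

The initial history is $Y(u)=qu+o(1)$ on $[-\delta,0]$. Choose $B>\delta$ with $\sigma^2/B^2\le q/2$. During an excursion of $|Y|$ above $B$, the first $\delta$ units of time add at most $\delta+o(1)$. Afterwards, the drift points inwards with magnitude at least $q/2$, which exceeds the error on each unit interval. Hence $|Y|\le B+\delta+1$ with probability tending to one. The drift $-\varepsilon Y$ is therefore negligible, and integrating Eq. (B1) gives the last estimate in Eq. (7).

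**Slow equation.** Decompose

$$z_j(t)=e^{-t}z_j^0+v(t,\alpha_j)+m_j(t,\alpha_j).$$

By Lemma 1, the empirical covariance of the second terms is $\operatorname{cov}_\nu(v(t),v(t'))+o(1)$. Their covariance with the first terms vanishes by Lemma 1 with $c_j=z_j^0-q$, and their covariance with the third terms vanishes by Eq. (A2).

The processes $e^tm_j(t,\alpha_j)$ are orthogonal martingales. Thus the empirical mean of the $m_j$ and their covariance with the $z_j^0$ vanish. The compensated products

$$m_j(t)m_j(t')-\frac1R\int_0^{\min(t,t')}e^{2t''-t-t'}s(t'',\alpha_j)\,dt''$$

are also terminal values of orthogonal martingales, so their average vanishes. Averaging the integral over $j$ replaces $s$ by $\rho$, which we may replace by $q$ using Eq. (7). This proves Eq. (6) at fixed times. Uniformity follows from the increment estimate and $|\partial_tv|\le1$. ∎

**Convention for Appendices C–E.** If a conclusion of Theorem 1 or 2 failed with nonvanishing probability, it would fail along a sequence of realizations whose error terms all tend to zero. We fix such a sequence. By Eq. (7), we may also assume that the covariance converges uniformly to a continuous limit. From now on, $Q$ and $\sigma$ denote this limit.

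Hájek's central limit theorem [15] states that the standardized sum of a sample drawn without replacement is asymptotically normal under the Lindeberg condition. For a linear combination of $g(t)$ and $g(t')$ with nonvanishing variance, this condition follows from the bounded fourth moments and $C(1-p)\to\infty$. Combinations with vanishing variance tend to zero. Applying this along arbitrary convergent sequences of times gives the following property.

**(G)** The joint distribution function of $(g(t),g(t'))$ under $\nu$ converges uniformly to that of a centered Gaussian pair with covariance kernel $Q$. The convergence is uniform for $t,t'$ in compact sets on which $\sigma>0$.

## Appendix C: Relaxation of the fast variable and proof of Theorem 1

We use a theorem of Liz et al. [16]. Let $H$ be a bounded $C^3$ function with $H(0)=0$, $H'<0$, and negative Schwarzian derivative $H'''/H'-\frac32(H''/H')^2$. If $|H'(0)|\le3/2$, then every solution of $\dot\xi(u)=H(\xi(u-1))$ tends to zero.

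**Lemma 3.** *If $\sigma>2\delta f/3$ on an open interval $J\subset(0,T)$, then $y\to-\theta\sigma$ locally uniformly on $J$, and $\mathcal V_J\to0$.*

*Proof.* Let $t_N\to t\in J$. By Eqs. (5) and (7) and property (G), a subsequence of $Y(t_N/\varepsilon+\cdot)$ converges locally uniformly to a bounded solution of Eq. (8) on the whole line, with $\sigma=\sigma(t)$. The function $\xi(u)=Y(\delta u)/\sigma+\theta$ then solves the equation above with

$$H(\xi)=\frac\delta\sigma\big[q-\Phi(\xi-\theta)\big].\tag{C1}$$

The Schwarzian derivative is $-1-(\xi-\theta)^2/2$, and $|H'(0)|=\delta f/\sigma<3/2$. The zero solution is therefore globally attracting. It is also stable, because $3/2<\pi/2$, so it attracts compact sets of histories uniformly. The histories of $\xi$ form a precompact invariant set. Hence $\xi\equiv0$.

It follows that $\langle s(t)\rangle\to q$ on $J$, and Eq. (7) gives $\mathcal V_J\to0$. ∎

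**Proof of Theorem 1.** Let $\alpha_i$ now consist of the row that defines the initial potential, together with independent Bernoulli$(p)$ marks $\omega_k$ that specify whether the $k$th spike of the network reaches neuron $i$. It suffices to keep $\lceil2RNT\rceil$ marks, since more spikes occur with vanishing probability. The proof of Lemma 1 uses only that the $\alpha_i$ are independent draws from one law on a finite set, so it applies unchanged.

The variable $y$ is defined as before. The incoherent input is

$$g(t,\alpha)=e^{-t}g(0,\alpha)-\frac1{RC\varepsilon}\sum_{t_k\le t}(\omega_k-p)e^{t_k-t},$$

where the $t_k$ are the spike times. Consequently,

$$\langle g(t)^2\rangle=e^{-2t}\langle g(0)^2\rangle+\frac{N-1}{N^2R^2}\sum_{t_k\le t}e^{2(t_k-t)} .$$

This variance is bounded. The argument of Appendix B therefore gives Eq. (5), the bound on $y$, and both integral estimates in Eq. (7). The second term of the variance is then

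$$\frac1R\int_0^te^{2(t'-t)}\rho(t')\,dt'+o(1)=\sigma_A^2(1-e^{-2t})+o(1),$$

uniformly in $t\le T$. This is Eq. (9).

Since $C\varepsilon\to\infty$, Lindeberg's theorem shows that the sum over marks is asymptotically Gaussian. It is independent of $g(0,\alpha)$, which is covered by Hájek's theorem. Thus Lemma 3 applies. If $\delta<3\delta_A/\pi$, its hypothesis holds after any time $t_0$ with $\sigma_A^2(1-e^{-2t_0})>(2\delta f/3)^2$. The last assertion is the stability criterion stated below Eq. (8). ∎

## Appendix D: Persistence of the asynchronous state

**Properties of $\delta_+$.** The standard Gaussian measure of the square $[-\theta,\theta]^2$ is $1-4b$. Comparison with the inscribed disc and with the disc of equal area gives the classical inequalities

$$e^{-2\theta^2/\pi}\le4b\le e^{-\theta^2/2}.$$

The lower bound implies $f^2/b^{3/2}\le4/\pi$. The denominator in Eq. (10) is therefore at most $2\sqrt{2\pi}\,(\frac12+12/\pi^2)<9$, so $\delta_+>1$. As $q\to0$, we have $f/b\sim\theta$ and $\sqrt b\,\theta^2\to0$, so $\delta_+\to\infty$. The upper bound implies $f^2/b^2\ge8/\pi$, and hence

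$$L_*:=\Big[\frac13+\frac{f^2}{\pi b^2}\Big]^{-1}<1 .$$

**Proof of Theorem 2(a).** Put $\kappa=f/\sqrt{2\pi}$. Because $\delta<\delta_+$, we can choose $L<L_*$ such that

$$\sigma_0:=\frac{L\kappa}{\sqrt b}>\frac{2\delta f}3 .$$

The inequality $L<L_*$ is equivalent to

$$b\Big(\frac L2-\frac{L^2}6\Big)>\sigma_0^2.\tag{D1}$$

Let $\hat Q$ be $Q$ without the Poisson term of Eq. (6), and let $\hat\sigma^2(t)=\hat Q(t,t)\le\sigma^2(t)$. Initially $\hat\sigma^2=b>\sigma_0^2$. Suppose that $\hat\sigma$ first reaches $\sigma_0$ at a time $t_*\le T$.

On $(0,t_*)$, Lemma 3 applies. Property (G) and dominated convergence then turn Eq. (6) into

$$\hat Q(t,t')=e^{-t-t'}\Big[b+\int_0^t\!\!\int_0^{t'}e^{t_1+t_2}G\big(c(t_1,t_2)\big)\,dt_1dt_2\Big]\tag{D2}$$

for $t,t'\le t_*$. Here $c(t_1,t_2)=Q(t_1,t_2)/[\sigma(t_1)\sigma(t_2)]$, and $G(c)=\mathbb P(X>\theta,X'>\theta)-q^2$ for standard normal variables with correlation $c$.

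Price's formula [17] states that

$$\partial_c\,\mathbb E[F_1(X)F_2(X')]=\mathbb E[F_1'(X)F_2'(X')],$$

with derivatives taken in the distributional sense. It gives

$$0\le-\frac{d}{d\gamma}G(\cos\gamma)=\frac1{2\pi}e^{-\theta^2/(1+\cos\gamma)}\le\kappa .$$

We also have $G(0)=0$ and $G(1)=b$. On any square $[0,t]^2$ on which $Q\ge0$, Eq. (D2) gives $Q\ge be^{-2t}>0$. By continuity, $Q$ is therefore positive on $[0,t_*]^2$. Thus $G\ge(b-\kappa\gamma)_+$, where $\gamma=\arccos c$.

We next bound $\gamma$ geometrically. By Eq. (D2), $\hat Q$ is the Gram kernel of a curve $x(t)$ in a Hilbert space with $\|\dot x+x\|=\sqrt b$ and $\|x\|\ge\sigma_0$. The direction of $x$ turns at a speed of at most $\sqrt b/\sigma_0$. The kernel $Q$ is obtained by adding a curve of norm at most $\sigma_A$ in an orthogonal subspace. This tilts each vector by an angle of at most $\sigma_A/\sigma_0$. Hence

$$\gamma(t_1,t_2)\le\frac{\sqrt b\,|t_1-t_2|+2\sigma_A}{\sigma_0}.$$

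Inserting this bound into Eq. (D2) and reversing time gives

$$\hat\sigma^2(t)\ge be^{-2t}+b\iint_{[0,t]^2}e^{-t_1-t_2}\Big(1-\frac{|t_1-t_2|}L\Big)_+dt_1dt_2-\frac{2\kappa\sigma_A}{\sigma_0}.$$

Over the whole quadrant, the integral equals

$$\int_0^Le^{-x}(1-x/L)\,dx\ge\frac L2-\frac{L^2}6 .$$

The part outside $[0,t]^2$ is at most $e^{-2t}\int_0^Le^x(1-x/L)\,dx$, which is at most $e^{-2t}$ because $L<1$. Therefore

$$\hat\sigma^2(t_*)\ge b\Big(\frac L2-\frac{L^2}6\Big)-\frac{2\kappa\sigma_A}{\sigma_0}.$$

By Eq. (D1), the right-hand side exceeds $\sigma_0^2$ for all $R\ge R_0(q,\delta)$, which is a contradiction. Thus $\sigma>\sigma_0$ on $[0,T]$, and Lemma 3 completes the proof. ∎

## Appendix E: The nearly synchronous state

For $\sigma=0$, Eq. (8) becomes the relay equation $\dot Y=q-\mathbf 1\{Y(u-\delta)>0\}$. It has a triangular solution $Y_*$ with period $P=\delta/b$. This solution equals $qu$ on $[-(1-q)\delta/q,\delta]$ and then falls with slope $-(1-q)$ for a time $\delta/(1-q)$. It is positive for a fraction $q$ of each period. Per period, its occupation density on its range is $1/q+1/(1-q)=1/b$.

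In this appendix, the constants in $O(\cdot)$ depend only on $q$ and $\delta$, while $o(1)$ refers to the limit (2).

**Lemma 4.** *There is $x_0(q,\delta)>0$ such that the following holds for all sufficiently small $\eta$. Suppose that $\sigma\le\sigma_1:=\eta^2$ on $[0,t_*]$. For large $N$, the interval $[0,t_*/\varepsilon]$ consists of cycles $[U_k,U_{k+1}]$ and a final piece of bounded length. Each cycle has length $P+O(\eta)$, and on it $Y(U_k+u)=Y_*(u)+O(\eta)$. The time $W_k(x)$ in cycle $k$ during which $Y+x>0$ satisfies, uniformly in $k$,*

$$W_k(x')-W_k(x)=\big(b^{-1}+O(\eta)\big)(x'-x)+o(1),\qquad |x|,|x'|\le x_0,\tag{E1}$$

$$|W_k(x)-W_k(0)|\le\big(b^{-1}+O(\eta)\big)|x|+o(1),\qquad x\in\mathbb R.\tag{E2}$$

*Proof.* Assume inductively that $Y(U_k)=0$ and that $|Y(U_k+u)-qu|\le\eta$ on $[-\delta,0]$. This holds for $U_0=0$. Let $\Delta(u)$ be the supremum of $|Y(U_k+\cdot)-Y_*|$ on $[-\delta,u]$.

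Consider $u'\in[u,u+\delta]$. If $|Y_*(u'-\delta)|>\Delta(u)+\eta$, then Eq. (B2) shows that the drifts of $Y$ and $Y_*$ differ by $O(\eta^2)$. The remaining times have measure $O(\Delta(u)+\eta)$, and there the drifts differ by at most one. Thus $\Delta(u+\delta)=O(\Delta(u)+\eta)$. A bounded number of such steps gives $\Delta(2P)=O(\eta)$.

Since $q<1/2$, the function $Y_*(u-\delta)$ is negative and bounded away from zero on a neighborhood of $[P-\delta,P]$. There the drift of $Y$ is $q+O(\eta^4)$. The function $Y$ changes from negative to positive within $O(\eta)$ of $U_k+P$. As it only jumps downwards, it has a zero $U_{k+1}$ there. On $[-\delta,0]$ we then have

$$Y(U_{k+1}+u)=qu+O(\eta^4)+o(1),$$

which restores the induction hypothesis.

Choose $x_0$ so small that $\{|Y_*|\le2x_0\}$ consists of neighborhoods of the zero crossings on which $Y_*(u-\delta)$ is bounded away from zero. On these neighborhoods, Eqs. (5) and (B2) show that $Y$ is within $o(1)$ of a function with slope $q+O(\eta^4)$ or $-(1-q)+O(\eta^4)$. Each cycle traverses the band $[-x_0,x_0]$ once in each direction, the upward passage being split between its two ends. This gives Eq. (E1), and hence Eq. (E2) for $|x|\le x_0$.

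For $|x|>x_0$, comparison with $Y_*$ gives $|W_k(x)-W_k(0)|\le|x|/b+O(\eta)$. This implies Eq. (E2) for these $x$ as well. ∎

**Averaging over cycles.** Put $t_k=\varepsilon U_k$. Equation (6) gives $\sigma^2(t)\ge\sigma_A^2(1-e^{-2t})>0$ for $t>0$. By property (G), $g(t)$ therefore has a limiting law without atoms. By Eq. (7), it changes by $o(1)$ in $L^2(\nu)$ during a cycle. We may thus freeze $g$ on each cycle. The delay and the final piece contribute $O(\varepsilon)$. For $t\le t_*$, bounded convergence yields

$$v(t)=\varepsilon\sum_{t_{k+1}\le t}e^{t_k-t}\,W_k\big(g(t_k)\big)+o(1)\quad\text{in }L^2(\nu).\tag{E3}$$

**Proof of Theorem 2(b).** Suppose that $\sigma$ first reaches $\sigma_1=\eta^2$ at a time $t_*\le T$. Subtract the row-independent numbers $W_k(0)$ in Eq. (E3). By Eq. (E2), the triangle inequality and $bP=\delta$, the standard deviation of $v(t_*)$ is at most $\lambda\sigma_1+o(1)$, where $\lambda=1/\delta+O(\eta)$. For small $\eta$ we have $\lambda<1$. Equation (6) gives

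$$\sigma^2(t_*)\le\sigma_{\rm in}^2+\lambda^2\sigma_1^2+\sigma_A^2 .$$

This is a contradiction whenever $\sigma_{\rm in}^2+\sigma_A^2<(1-\lambda^2)\sigma_1^2$, a condition that does not involve $T$.

Under this condition, Lemma 4 holds on all of $[0,T]$. By Eq. (B2), the mean distance over each cycle between $\langle s\rangle$ and the square wave $\mathbf 1\{Y_*(u-\delta)>0\}$ is $O(\eta)$. The mean squared deviation of this wave from $q$ is $b$. Hence $\mathcal V_I\ge b-O(\eta)-o(1)$ by Eq. (7). Taking $\eta$ small in terms of $\zeta$ completes the proof. ∎

**Proof of Theorem 2(c).** Suppose that $\sigma\le\sigma_1=\eta^2$ on $[0,T]$. By Eq. (6), $\sigma(t)\ge\sigma_{\rm in}e^{-t}>0$. Let $\chi(x)$ be $x$ truncated to $[-x_0,x_0]$. Since $W_k$ is nondecreasing, Eq. (E1) shows that $W_k-a\chi$ is within $o(1)$ of a nondecreasing function, for a constant $a=b^{-1}-O(\eta)$.

By Price's formula, nondecreasing functions of a nonnegatively correlated Gaussian pair have nonnegative covariance. Together with Chebyshev's inequality, the same formula shows that truncation by $\chi$ retains at least a fraction $1-2\sigma_1^2/x_0^2$ of the covariance of such a pair. The covariance of two bounded monotone functions is a Stieltjes integral of distribution functions, so property (G) applies uniformly to such functions. Whenever $Q(t_k,t_l)\ge0$, we obtain

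$$\operatorname{cov}_\nu\big(W_k(g(t_k)),W_l(g(t_l))\big)\ge\big(b^{-1}-O(\eta)\big)^2Q(t_k,t_l)-o(1).$$

On any square $[0,t_*]^2$ on which $Q\ge0$, Eqs. (6) and (E3) therefore give

$$Q(t,t')\ge e^{-t-t'}\Big[\sigma_{\rm in}^2+\lambda^2\int_0^t\!\!\int_0^{t'}e^{t_1+t_2}Q(t_1,t_2)\,dt_1dt_2\Big],$$

where now $\lambda=1/\delta-O(\eta)>1$ for small $\eta$. As in Appendix D, $Q$ remains positive by continuity. Iterating the inequality yields

$$\sigma^2(t)\ge\sigma_{\rm in}^2e^{-2t}\sum_{n\ge0}\frac{(\lambda t)^{2n}}{(n!)^2}=\sigma_{\rm in}^2e^{-2t}I_0(2\lambda t),$$

where $I_0$ is the modified Bessel function. The right-hand side diverges because $\lambda>1$. This contradicts $\sigma\le\sigma_1$ once $T$ is large enough. ∎

## Appendix F: Stationary states and proof of Theorem 3

**Existence of the covariance.** Fix a bounded, nonconstant, nondecreasing function $\Psi$. Its Hermite expansion gives $G_\Psi(c)=\sum_{n\ge1}a_nc^n$ with $a_n\ge0$. Since $\Psi$ is not affine, $G_\Psi$ is strictly convex on $[0,1]$.

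Consider the positive-definite functions $c:\mathbb R\to[0,1]$ with $c(0)=1$ and Lipschitz constant at most one. They form a convex set that is compact under locally uniform convergence. Insert $c$ in place of $Q/\sigma^2$ on the right-hand side of Eq. (11), and divide the result by its value at zero. This defines a continuous map of the set into itself. The Schauder–Tychonoff theorem thus supplies a nonnegative covariance function $Q$ that solves Eq. (11). Every solution satisfies

$$Q''=Q-G_\Psi(Q/\sigma^2)\quad(t>0),\qquad Q'(0^+)=-\sigma_A^2.\tag{F1}$$

This is a conservative motion in one dimension. The Poisson term ensures that $Q(t)\le\sigma^2-\sigma_A^2(1-e^{-t})$ for $t>0$, whereas $Q(0^+)=\sigma^2$. The orbit is therefore bounded and not periodic, so it converges to an equilibrium. By strict convexity, any positive equilibrium is a center and cannot be approached. Hence $Q(t)\to0$.

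**Variance.** As in Refs. [3,5], we use conservation of energy. Multiplying Eq. (F1) by $Q'$ and integrating gives, for every stationary state,

$$\sigma^2=V_\Psi+\sqrt{V_\Psi^2+\sigma_A^4},\qquad V_\Psi=\int_0^1G_\Psi(c)\,dc.\tag{F2}$$

Write $\xi(u)=Y(\delta u)/\sigma+\theta$, and denote time averages by a bar. Averaging Eq. (8) gives

$$\mathbb E\,\Psi(X)=\overline{\Phi(\xi-\theta)}=q.\tag{F3}$$

A primitive of $\Psi$ is $S(x)=\overline{(x-\theta+\xi)_+}$. By Price's formula, $V_\Psi=\operatorname{var}S(X)-q^2$. For $\xi=0$, the first two moments of $S(X)$ are

$$E_1=f-q\theta,\qquad E_2=(1+\theta^2)q-\theta f .$$

Thus $V_\Psi=b-E_1(\theta+E_1)=V$ and $\sigma=\sigma_Q$. This proves the first assertion.

**Effect of a small oscillation on the variance.** By Eq. (F3), $\xi$ takes the value zero, so $|\xi|\le2A$. If $D$ is the temporal variance of $\xi$, the same equation gives $\bar\xi=-\theta D/2+O(A^3)$.

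The function $S(x)-(x-\theta+\bar\xi)_+$ is nonnegative. It has height $O(A)$, support within $O(A)$ of $\theta$, and integral $D/2$. Therefore

$$\mathbb E\,S(X)=E_1+q\bar\xi+\tfrac12fD+O(A^3),\qquad \mathbb E\,S(X)^2=E_2+2E_1\bar\xi+O(A^3).$$

It follows that $V_\Psi=V-(b-V)D+O(A^3)$. Equation (F2) then gives

$$\frac\sigma{\sigma_Q}=1-\frac{(b-V)D}{2\sqrt{V^2+\sigma_A^4}}+O(A^3).\tag{F4}$$

**Hopf expansion.** With $k=\delta f/\sigma$, Eq. (C1) gives

$$\dot\xi(u)=-k\big[\xi+\beta_2\xi^2+\beta_3\xi^3+\dots\big](u-1),\qquad \beta_2=\frac\theta2,\quad\beta_3=\frac{\theta^2-1}6 .$$

If $A\to0$ and $\delta\to\delta_Q$, then $k\to\pi/2$ by Eq. (F4). At this value, the only characteristic roots on the imaginary axis are the simple roots $\pm i\pi/2$, and they cross transversally. By the center-manifold and Hopf theorems [14], the small periodic solutions form a single branch. Its direction is known for equations of this type [18]; we include the short calculation.

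Insert

$$\xi=A\cos\omega u+A^2\big(c_0+\operatorname{Re}(c_2e^{2i\omega u})\big)+O(A^3).$$

The zeroth and second harmonics give $c_0=-\beta_2/2$ and $c_2=-\beta_2(1+2i)/10$. The first harmonic gives

$$k(1+A^2\Gamma)=\omega e^{i(\omega-\pi/2)}+o(A^2),\qquad \Gamma=\frac34\beta_3-\frac{11+2i}{10}\beta_2^2 .$$

Comparing phases and moduli, we find

$$\frac{2k}\pi=1+A^2\Big(\frac2\pi\operatorname{Im}\Gamma-\operatorname{Re}\Gamma\Big)+o(A^2)=1+A^2\Big(\frac18+\frac{3\pi-2}{20\pi}\theta^2\Big)+o(A^2).\tag{F5}$$

On this branch $D=A^2/2+o(A^2)$. Since $\delta=k\sigma/f$, multiplying Eqs. (F4) and (F5) gives Eq. (12).

Conversely, each point $(k,\xi)$ of the branch determines $\Psi$. The first part of this appendix supplies $Q$ and $\sigma$, and the choice $\delta=k\sigma/f$ makes the result a stationary state. For annealed connectivity, $\sigma=\sigma_A$ is constant and only Eq. (F5) contributes. ∎
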